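# When Is Invariance Learnable? Labels, Domain Indices and Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance learning seeks an accurate representation given which the label is independent of the domain index. Invariant Risk Minimization works with discrete domains. Continuous Invariance Learning (CIL) allows a continuous index but needs discrete labels. We prove that a restriction of this kind binds every algorithm, and we determine it exactly. Measure conditional dependence with one class of test functions on labels and another on domains. Then invariance is distribution-free learnable if and only if both classes are learnable from i.i.d. data and *at least one is online learnable*. In particular, with threshold tests on a real label and a real index, no finite sample suffices. For classes with root-$n$ uniform convergence, the sample complexity is polynomial if and only if one class is finite-dimensional. For binary labels and a continuous index, it is $\Theta(\varepsilon^{-5/2})$. The upper bounds need no smoothness, overlap or repeated domains. The lower bounds allow the learner to output any randomized representation.

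## 1 Introduction

Invariant Risk Minimization (IRM; Arjovsky et al., 2019) looks for features $\Phi(x)$ that predict the label $y$ and satisfy $y\perp t\mid\Phi(x)$, where $t$ indexes the domain. Its usual penalties compare domains one at a time, which is hopeless when each domain holds one example. Lin et al. (2024) therefore exchange the roles of $y$ and $t$: their method, CIL, compares the conditional mean of $t$ across classes. They note that this requires discrete labels. Their constraint also controls only one moment of $t$.

This leaves a basic question. Must one of the two variables be discrete, and what does full invariance cost?

**A case study on regression over time.** Suppose the learner is given two models and told that one is exactly invariant. It must return any representation that is nearly invariant in conditional Kolmogorov distance. If $y$ or $t$ takes finitely many values, polynomially many samples suffice. If both are real-valued, no sample size suffices, even with no accuracy requirement.

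**The scope of our results.** Conditional independence cannot be tested even for binary $y$ and $t$ (Shah and Peters, 2020). That does not settle learning, because a learner can build a representation whose invariance is easy to check. We determine when this is possible for every pair of bounded test-function classes, including moments, thresholds and kernel balls. Although the data are i.i.d., the answer depends on online learnability.

**Our method.** We describe each input by a few bits computed from synthetic labels drawn from a candidate model. Each bit is chosen to expose the largest remaining violation of invariance. If the model is invariant, the violations add up to a martingale, which online learnability of either class keeps small.

The contributions are:

- A necessary and sufficient condition for invariance to be learnable (Theorem 1).
- A characterization of polynomial sample complexity (Theorem 2).
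- The exact exponent for a continuous index with two or three classes, and its linear growth in the number of classes (Theorem 3).

## 2 Difficulty of Learning Invariance from Finite Samples

### 2.1 Preliminaries

**Notations.** Examples $(x,y,t)$ are i.i.d. from an unknown law $P$ on standard Borel spaces. If $t$ has no atoms, every domain is seen at most once.

A *model* $f$ maps $x$ to a distribution on labels, for instance by a featurizer followed by a probabilistic classifier. We write $f(x)[a]$ for the mean of a function $a$ under $f(x)$. The model is *invariant* if the law of $y$ given $(f(x),t)$ is $f(x)$. This holds whenever $y\perp t\mid\Phi(x)$ and $f(x)$ is the law of $y$ given $\Phi(x)$.

A loss with values in $[0,1]$ is defined on $L$ possible decisions. We write $R(f)$ for the risk of taking the Bayes decision of $f(x)$.

**Invariance learning.** A *representation* $Z$ is any possibly randomized function of $x$. Fix countable classes $\mathcal A$ and $\mathcal B$ of measurable $[0,1]$-valued *critics* on labels and on domains, each with a nonconstant member. The *invariance gap* is
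$$\operatorname{Gap}(Z)=\mathbb E\sup_{a\in\mathcal A,\,b\in\mathcal B}\big|\operatorname{Cov}(a(y),b(t)\mid Z)\big|.$$
The critics may depend on $Z$, just as CIL's adversary sees the features.

**Definition.** The sample complexity $n(\varepsilon,\delta,N,L)$ is the least $n\ge1$ with the following property. For every input space, class $\mathcal F$ of at most $N$ models, and loss with at most $L$ decisions, there is a learner using $n$ examples. Under every $P$ for which $\mathcal F$ contains an invariant model, with probability at least $1-\delta$, it returns a representation $Z$ and a decision rule on $Z$ with
$$\operatorname{Gap}(Z)\le\varepsilon,\qquad \text{risk}\le\min_{f\in\mathcal F\text{ invariant}}R(f)+\varepsilon .$$
Invariance is *learnable* if this number is finite for all parameters.

Our lower bounds concern $n_0(\varepsilon)=n(\varepsilon,\frac13,2,1)$, which has two models and no accuracy requirement.

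**Existing penalties.** On a finite set we use the indicators of all subsets as critics. On the line, *thresholds* are the indicators of $(-\infty,c]$ for rational $c$. With these choices, the gap vanishes exactly when $y\perp t\mid Z$.

CIL corresponds to finite labels, $t\in[0,1]$ and $\mathcal B=\{t\mapsto t\}$. Its population penalty is $\Pi=\mathbb E(\mathbb E[t\mid Z,y]-\mathbb E[t\mid Z])^2$. The gap is half the first absolute moment of the same difference, so $4\operatorname{Gap}^2\le\Pi\le2\operatorname{Gap}$.

**Complexity of critics.** Take a complete binary tree whose nodes carry pairs $(v,\alpha)$ of a point and a number. A class $\mathcal C$ *$\gamma$-shatters* the tree if, for every sequence of turns, some $c\in\mathcal C$ has $c(v)\ge\alpha+\gamma$ at each right turn and $c(v)\le\alpha-\gamma$ at each left turn. A *$\gamma$-shattered set* is the special case with one pair per level.

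- $\mathcal C$ is *batch learnable* if its $\gamma$-shattered sets have bounded size for each $\gamma>0$.
- $\mathcal C$ is *online learnable* if its $\gamma$-shattered trees have bounded depth for each $\gamma>0$.

These are the known characterizations of the two notions (Alon et al., 1997; Rakhlin et al., 2015). For indicator classes they mean finite VC dimension and finite Littlestone dimension. Thresholds are batch learnable but not online learnable.

With independent uniform signs $\omega_i$, put
$$\operatorname{Rad}_m(\mathcal C)=\sup_{v_1,\dots,v_m}\mathbb E\sup_{c\in\mathcal C}\Big|\sum_i\omega_ic(v_i)\Big|.$$
Batch learnability gives $\operatorname{Rad}_m=o(m)$ by the covering bound of Alon et al. (1997). We call $\mathcal C$ *root-$n$* if $\operatorname{Rad}_m=O(\sqrt m)$, as holds for VC classes and balls of bounded kernels. Finally, $\dim\mathcal C$ is the dimension of the span of $\mathcal C$ modulo constants.

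### 2.2 The Risks of Selecting a Featurizer

Penalty methods such as IRM and CIL return a member of their model class. No choice of penalty makes this succeed for all distributions.

**Proposition 1.** *For any $\mathcal A,\mathcal B$ there is an $\varepsilon>0$ such that no finite sample size suffices for learners that must output $Z=f(x)$ with $f\in\mathcal F$. This holds with two models, two labels, two domains and $\delta=1/3$.*

**Proof sketch.** The wrong model violates invariance with an independent random sign on each of very many groups of its level sets. A sample that never visits a group twice cannot detect this. See Appendix E.

**Implications.** A learner must merge feature values before it can check invariance. But merging two values that differ in both their label law and their domain law creates new dependence. The question is when a representation can be coarse enough to check and still be invariant.

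## 3 Our Method

**Formulation.** For finite-valued $Z$, let
$$C_z(a,b)=P(Z=z)\operatorname{Cov}(a(y),b(t)\mid Z=z),$$
so that $\operatorname{Gap}(Z)=\sum_z\sup_{a,b}|C_z(a,b)|$. Using the empirical law in place of $P$ defines $\widehat C_z$ and the empirical gap.

**Algorithm.**

1. For each $f\in\mathcal F$, let $Z_0$ be the Bayes decision of $f(x)$.
2. For $j=1,\dots,J$, take a fresh sample. For each value $z$ of $Z_{j-1}$, choose $(a_z,b_z)$ nearly maximizing $|\widehat C_z|$. Define $Z_j=(Z_{j-1},\xi_j)$, where $\xi_j$ is a fresh Bernoulli bit with mean $f(x)[a_{Z_{j-1}}]$.
3. On a fresh sample, discard all the resulting representations whose empirical gap exceeds $3\varepsilon/4$. Return a remaining one whose decision $Z_0$ has least empirical risk.

**Remark.** The bit $\xi_j$ can be computed from one synthetic label drawn from $f(x)$. The output therefore uses neither $y$ nor $t$ at test time. No model of $t$ given the features is assumed.

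### 3.1 Theoretical Analysis of Invariance Learnability

**Theorem 1 (learnability).** *Invariance is learnable if and only if $\mathcal A$ and $\mathcal B$ are both batch learnable and at least one of them is online learnable.*

*When the condition holds, the algorithm needs $C_{\mathcal A,\mathcal B}(\varepsilon,\delta,L)+O(\varepsilon^{-2}\log N)$ samples. When it fails, $n_0(\varepsilon)=\infty$ for some $\varepsilon>0$.*

**Theorem 2 (polynomial learnability).** *Let $q=\min(\dim\mathcal A,\dim\mathcal B)\le\infty$.*

*(a) For every integer $1\le p\le q-6$, we have $n_0(\varepsilon)=\Omega(\varepsilon^{-p/4})$ as $\varepsilon\to0$.*

*(b) If $q<\infty$ and both classes are root-$n$, then $n(\varepsilon,\delta,N,L)=O\big(\varepsilon^{-6}(L\varepsilon^{-q}+\log(N/\delta))\big)$.*

*The constants depend only on $\mathcal A,\mathcal B$ and $p$. Hence, for root-$n$ classes, the sample complexity is polynomial in $1/\varepsilon$ if and only if $q<\infty$.*

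**Theorem 3 (a continuous index).** *Let there be $K\ge2$ classes, let $\mathcal B$ be the thresholds, and consider laws under which $t$ has a density on $[0,1]$. For small $\varepsilon$, $N\ge2$ and $\delta\le1/3$,*
$$c_K\,\varepsilon^{-(K+3)/2}\le n(\varepsilon,\delta,N,L)\le C_K\,L\,\varepsilon^{-\max\{(K+3)/2,\ (4K+2)/5\}}\log(N/\delta).$$
*The exponents agree for $K=2$ and $K=3$.*

All lower bounds hold even if the learner knows the laws of $(x,y)$ and $(x,t)$. In particular, knowing CIL's regressor $\mathbb E[t\mid\Phi(x)]$ does not remove them. The proofs are in Appendices C–H.

## 4 Examples

The table applies the theorems with $N\ge2$, $L$ and $\delta\le1/3$ fixed.

| Label critics | Domain critics | Sample complexity |
|---|---|---|
| $K$ classes | first moment (CIL) | $O(\varepsilon^{-7})$ for every $K$ |
| 2 classes | thresholds | $\Theta(\varepsilon^{-5/2})$ |
| 3 classes | thresholds | $\Theta(\varepsilon^{-3})$ |
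| $K$ classes, $K$ large | thresholds | $\varepsilon^{-\Theta(K)}$ |
| thresholds | $T$ discrete domains, $T$ large | $\varepsilon^{-\Theta(T)}$ |
| Gaussian kernel ball | Gaussian kernel ball or thresholds | finite, superpolynomial |
| thresholds | thresholds | infinite |
| any | all finite unions of intervals | infinite |

**What CIL's relaxation buys.** Keeping one moment of $t$ gives an exponent that does not grow with the number of classes. Full invariance requires an exponent of at least $(K+3)/2$, however many examples each class has.

**Why better critics cannot help.** Suppose both $y$ and $t$ range over infinite sets. A finite-dimensional class cannot distinguish all distributions on such a set. So any gap that characterizes conditional independence has $q=\infty$, and Theorem 2 rules out a polynomial rate.

## 5 Conclusion and Discussion

The discrete domains of IRM and the discrete labels of CIL are two ways to meet one necessary condition. Learnability requires one side to be online learnable. A polynomial rate requires one side to be finite-dimensional. Either side will do, and the other needs only uniform convergence at the corresponding rate. The exact exponent in Theorem 3 for $K\ge4$ remains open.

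## A Limitations

The upper bounds assume a finite model class containing an invariant model, and they bound samples rather than running time. They give invariance over the population of training domains. Extrapolation beyond it needs further assumptions. The exponents in Theorem 2 match only in their linear growth with $q$.

The necessity of online learnability uses critics that depend on $Z$. The proof of Theorem 2(a) uses a fixed finite set of critics, so that bound also holds with the supremum outside the expectation.

## B Related Work

**Invariance and conditional independence.** Lin et al. (2024) characterize the CIL constraint in population and give a finite-sample bound under strong convexity-concavity and stability assumptions. Ahuja et al. (2021) bound the sample complexity of IRM's gradient constraint. Patel (2026) recovers invariant variable sets under margin and regularity conditions. Rosenfeld et al. (2021) and Kamath et al. (2021) exhibit failures of particular objectives, including fragility to sampling. Our invariant models are the multi-domain calibrated predictors of Wald et al. (2021).

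Shah and Peters (2020), Neykov et al. (2021) and Sutherland (2026) study testing with a given conditioning variable. Proposition 1 is in their spirit. In our theorems the learner chooses the conditioning variable. We know of no earlier characterization for that problem.

**Borrowed ideas.** Conditioning to remove correlations is the idea of correlation rounding (Barak et al., 2011). The existence of good partitions in the absence of long thresholds parallels stable regularity (Malliaris and Shelah, 2014). Lemma 1 is a version of a theorem of Shelah and Hodges (Hodges, 1997), used for privacy by Alon et al. (2019) and extended to real values by Jung et al. (2020). We reprove it in the form we need.

Splitting and merging follows boosting by branching programs and multicalibration (Mansour and McAllester, 2002; Hébert-Johnson et al., 2018). The merged quantity is a propensity score (Rosenbaum and Rubin, 1983). Lemma 4 is the standard random-sign argument (Paninski, 2008). The exponent $(K+3)/2$ also arises in calibration testing under a Lipschitz assumption (Lee et al., 2023).

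## C Auxiliary Lemmas

Say that $\mathcal C$ *has ladders* if there is a $\gamma>0$ with the following property. For all $m$ and $\eta>0$, there are $c_1,\dots,c_m\in\mathcal C$, points $v_1,\dots,v_m$, and $\alpha,\beta\in[0,1]$ with $|\beta-\alpha|\ge\gamma$ and
$$|c_i(v_j)-\alpha-(\beta-\alpha)\mathbf 1\{j\ge i\}|\le\eta\quad\text{for all }i,j.$$

**Lemma 1.** *A class is online learnable if and only if it does not have ladders. In that case its dual class, consisting of the maps $c\mapsto c(v)$, is also online learnable.*

*Proof.* Binary search on a ladder with $\eta=\gamma/4$ gives a $\gamma/4$-shattered tree of depth $\lfloor\log_2m\rfloor$.

Conversely, suppose trees of every depth are $\gamma$-shattered. Partition $[0,1]$ into $k$ intervals of length at most $\eta$. We use the standard fact that a $k$-coloured complete binary tree of depth $kd$ contains a monochromatic complete subtree of depth $d$, embedded so as to preserve left and right descendants.

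Start from $\mathcal C_1=\mathcal C$ and a very deep shattered tree. At step $i$, pick $c_i\in\mathcal C_i$ and colour each node by the interval containing $c_i(v)$. Pass to a monochromatic subtree, with colour $I_i$ and root $(v_i,\alpha_i)$. Let $\beta_i$ be the midpoint of $I_i$. If $\beta_i\ge\alpha_i$, keep the left half of the subtree and set $\mathcal C_{i+1}=\{c\in\mathcal C_i:c(v_i)\le\alpha_i-\gamma\}$. Otherwise do the symmetric thing on the right. The new class shatters the remaining tree.

This gives $c_i(v_j)\in I_i$ for $j\ge i$, and $|c_i(v_j)-\beta_j|\ge\gamma$ for $j<i$. By the pigeonhole principle and Ramsey's theorem, there is a subsequence of length $m$ on which $I_i$ is constant and all values $c_i(v_j)$ with $j<i$ lie in one interval. Take $\beta$ to be the common midpoint and $\alpha$ to be one of those values.

Reversing the order of the indices turns a ladder of a class into a ladder of its dual, and conversely. ∎

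Define
$$\operatorname{Seq}_J(\mathcal C)=\frac1J\sup\mathbb E\sup_v\sum_{j\le J}\omega_jc_j(v),$$
where the outer supremum is over choices of $c_j\in\mathcal C$ as a function of $\omega_1,\dots,\omega_{j-1}$. This is the sequential Rademacher complexity of the dual class. Rakhlin et al. (2015) prove that the sequential Rademacher complexity of a bounded class tends to zero exactly when the class is online learnable. By Lemma 1, $\operatorname{Seq}_J(\mathcal C)\to0$ whenever $\mathcal C$ is online learnable.

**Lemma 2.** *On a finite filtration, let $\zeta_j\in[-1,1]$ be martingale differences and let $c_j\in\mathcal C$ be predictable. Then $\mathbb E\sup_v\sum_{j\le J}\zeta_jc_j(v)\le J\operatorname{Seq}_J(\mathcal C)$.*

*Proof.* For bounded functions $F$, put $W_0(F)=\sup_vF(v)$ and
$$W_{k+1}(F)=\sup_{c\in\mathcal C}\tfrac12[W_k(F+c)+W_k(F-c)].$$
Each $W_k$ is convex. Hence $\mathbb EW_k(F+\zeta c)\le W_{k+1}(F)$ for every centred $\zeta\in[-1,1]$. Apply this backwards from $j=J$, and note that $W_J(0)=J\operatorname{Seq}_J(\mathcal C)$. ∎

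For a representation with at most $M$ values, let $S_z(F)=\mathbb E[F\mathbf 1\{Z=z\}]$. Let $\widehat S_z$ be its empirical version on $m$ fresh examples, and put
$$\mathrm{err}=\sum_z\ \sup_{a\in\mathcal A\cup\{1\},\,b\in\mathcal B\cup\{1\}}|\widehat S_z(ab)-S_z(ab)|.$$

**Lemma 3.** *We have $\sum_z\sup_{a,b}|\widehat C_z-C_z|\le4\,\mathrm{err}$. With probability at least $1-\delta$,*
$$\mathrm{err}\le\mathbb E\,\mathrm{err}+\sqrt{2\log(1/\delta)/m}.$$
*If both classes are batch learnable and $M$ is fixed, then $\mathbb E\,\mathrm{err}\to0$ uniformly in $P$ and $Z$. If both are root-$n$, then $\mathbb E\,\mathrm{err}=O(\sqrt{M/m})$.*

*Proof.* We have $C_z=S_z(ab)-S_z(a)S_z(b)/S_z(1)$, with $0/0=0$. On the convex cone $0\le u,v\le w$, the partial derivatives of $uv/w$ are bounded by 1 in absolute value. This gives the first claim.

One example changes $\mathrm{err}$ by at most $2/m$, so McDiarmid's inequality gives the second claim.

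Let $m_z$ count the examples with $Z=z$. Symmetrization, followed by contraction applied to $4ab=(a+b)^2-(a-b)^2$, gives
$$\mathbb E\,\mathrm{err}\le\frac Cm\,\mathbb E\sum_z\big(\operatorname{Rad}_{m_z}(\mathcal A)+\operatorname{Rad}_{m_z}(\mathcal B)+\sqrt{m_z}\big).$$
The last two claims follow, using $\sum_z\sqrt{m_z}\le\sqrt{Mm}$. ∎

## D The Hard Instances

All lower bounds share one construction. Let $s\in\{-1,0,1\}$, $e,r\in\{\pm1\}$ and $u\in U$ be independent and uniform, where $|U|=M$. Put $w=s+e/2$. For $j\in\{0,1\}$, let $\phi_j(w)$ be the integer of parity $j$ at distance $1/2$ from $w$. The two candidate featurizers round $w$ to an even and to an odd integer.

A *world* is a pair $(j,\sigma)$ with $\sigma\in\{\pm1\}^U$. Given $\rho\in(0,1]$, define
$$V=s+e+\rho\,\sigma_u\,\mathbf 1\{s\equiv j\}\,re,$$
where $\equiv$ means equal parity. If $s\equiv j$, then $\phi_j(w)=s$, which says nothing about $e$. Otherwise $\phi_j(w)=s+e=V$. Therefore
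$$\mathbb E[V\mid u,\phi_j(w),s,r]=\phi_j(w).\tag{1}$$

Each instance draws a variable $y_0$ whose conditional law is affine in $V$, with coefficients depending only on $u$. By (1), in world $(j,\sigma)$,
$$y_0\perp(s,r)\mid\Phi_j,\qquad\Phi_j=(u,\phi_j(w)).$$
Averaging over $r$ shows that the law of $(u,w,y_0)$ is the same in all worlds.

The observed $(x,y,t)$ is a fixed randomized function of $(u,s,e,r,y_0)$, chosen so that $y\perp t\mid\Phi_j$ in world $(j,\sigma)$. The laws of $(x,y)$ and $(x,t)$ will not depend on the world. We let $f_j$ be the law of $y$ given $\Phi_j$ and take $\mathcal F=\{f_0,f_1\}$. Thus $f_j$ is invariant in world $(j,\sigma)$.

Let $Q$ be the law of $(u,s,e,r,y_0)$ when $\rho=0$. In every instance, world $(j,\sigma)$ has density $1+\sigma_u\tau_j$ with respect to $Q$, where $\tau_j$ does not depend on $\sigma$, $|\tau_j|\le\rho$ and $\mathbb E_Q[\tau_j\mid u]=0$.

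**Lemma 4.** *Suppose that, for all $\sigma,\sigma'$ and every permitted output, the gaps in worlds $(0,\sigma)$ and $(1,\sigma')$ sum to more than $2\varepsilon$. Then success probability $2/3$ requires $n>\sqrt M/(4\rho^2)$.*

*Proof.* Suppose $n\le\sqrt M/(4\rho^2)$. Let $P_j$ be the law of $n$ draws of $(u,s,e,r,y_0)$ in world $(j,\sigma)$, averaged over uniform $\sigma$. With $k_u=\mathbb E_Q[\tau_j^2\mid u]\le\rho^2$,
$$1+\chi^2(P_j,Q^n)=\mathbb E_{\sigma,\sigma'}\Big(1+\frac1M\sum_u\sigma_u\sigma'_uk_u\Big)^n\le e^{n^2\rho^4/(2M)}\le e^{1/32}.$$
Hence $\mathrm{TV}(P_0,P_1)<1/3$. Consider the event that the output has gap at most $\varepsilon$ in some world $(0,\sigma)$. A successful learner gives it probability at least $2/3$ under $P_0$ and at most $1/3$ under $P_1$. This is a contradiction. ∎

The law of $(x,Z)$ is the same in all worlds. Conditioning on $Z=z$ therefore multiplies every world's law by the same density $\lambda(x)\ge0$, with $\mathbb E\lambda=1$. Let $\Gamma$ be the sum, over worlds $(0,\sigma)$ and $(1,\sigma')$, of $\sup_{a,b}|\operatorname{Cov}(a,b\mid z)|$. We will bound $\Gamma$ below for *every* density $\lambda$. This covers all randomized representations.

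For $\lambda:\{\pm\frac12,\pm\frac32\}\to[0,\infty)$ and $\mu\in\mathbb R$, define
$$D_s(\lambda,\mu)=\lambda(s+\tfrac12)(s+1-\mu)+\lambda(s-\tfrac12)(s-1-\mu),\qquad\Delta_s(\lambda)=\lambda(s+\tfrac12)-\lambda(s-\tfrac12).$$

**Lemma 5.** *(i) $\max\lambda\le\frac32\sum_s(|D_s|+|\Delta_s|)$.*

*(ii) If $|\mu|\le3$, then $\operatorname{dist}(\mu,\mathbb Z)\max\lambda\le C\max_s|D_s|$ for an absolute constant $C$.*

*Proof.* (i) Call the sum $E$. We have
$$D_s-\Delta_s=(s-\mu)\big(\lambda(s+\tfrac12)+\lambda(s-\tfrac12)\big).$$
Some $s=\pm1$ has $|s-\mu|\ge1$, so $\min\lambda\le E/2$. Also $\max\lambda\le\min\lambda+\sum_s|\Delta_s|$.

(ii) By reflection, assume $\mu\ge0$. We may also assume $\mu\notin\mathbb Z$. List the values of $\lambda$ from left to right as $\lambda_1,\dots,\lambda_4$, and let $D=\max_s|D_s|$. Then
$$D_{-1}=-(2+\mu)\lambda_1-\mu\lambda_2,\quad D_0=(1-\mu)\lambda_3-(1+\mu)\lambda_2,\quad D_1=(2-\mu)\lambda_4-\mu\lambda_3.$$
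It follows that
$$\lambda_1\le\frac D2,\qquad\lambda_2\le\frac D\mu,\qquad\lambda_3\le\frac{D+4\lambda_2}{|1-\mu|},\qquad\lambda_4\le\frac{D+3\lambda_3}{|2-\mu|}.$$
Each of $\mu$, $|1-\mu|$, $|2-\mu|$ is at least $\operatorname{dist}(\mu,\mathbb Z)$, and at most one is below $1/2$. ∎

**The basic bit.** This is the choice $\rho=1$ and $y_0\in\{\pm1\}$ with conditional mean $V/4$. Condition on a value of $u$, tilt by a density $\lambda(w)$, and put $\mu=\mathbb E[(s+e)\lambda]$. Then
$$\operatorname{Cov}(y_0,\mathbf 1_{s,r})=\tfrac1{48}\big(D_s+\sigma_u\mathbf 1\{s\equiv j\}\,r\Delta_s\big).\tag{2}$$
Let $G$ be the sum of $|\operatorname{Cov}(y_0,\mathbf 1_{s,r})|$ over $(s,r)$ and the two worlds. Since $|D+\Delta|+|D-\Delta|=2\max(|D|,|\Delta|)$ and $\max\lambda\ge1$, Lemma 5(i) gives
$$G\ge\tfrac1{24}\sum_s(|D_s|+|\Delta_s|)\ge\tfrac1{36}.\tag{3}$$
Changing both laws by $\eta$ in total variation changes $G$ by at most $12\eta$. So, when $x=(u,w)$ and we condition on $Z=z$,
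$$\max_uP(u\mid z)\ge0.999\quad\Longrightarrow\quad G\ge\tfrac1{72}.\tag{4}$$

## E Proof of Proposition 1

Take $U=\{0,1/M,\dots,1-1/M\}$, $\rho=1$, $x=(u,w)$ and $t=r$. Let $y=y_0\in\{\pm1\}$ have conditional mean $(u+V)/8$. The model $f_j$ has mean $(u+\phi_j(w))/8$, so it determines $\Phi_j$. In world $(j,\sigma)$,
$$\mathbb E|\operatorname{Cov}(y,t\mid\Phi_{1-j})|=\tfrac18\,\mathbb E\big|\mathbb E[e\mathbf 1\{s\equiv j\}\mid\phi_{1-j}(w)]\big|=\tfrac1{24}.$$
Identify the two labels, and the two domains, with points separated by some critic. The wrong model then has a gap bounded below independently of $M$. Apply Lemma 4 and let $M\to\infty$. ∎

## F Proof of Theorem 1

**Sufficiency.** Let $f$ be an invariant model of least risk. Set $\eta=\varepsilon/36$, and choose $J$ with
$$\min\big\{\operatorname{Seq}_J(\mathcal B),\sqrt{\operatorname{Seq}_J(\mathcal A)}\big\}\le\varepsilon/4.$$
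Every $Z_j$ has at most $L2^J$ values. By Lemma 3, a sample size independent of $N$ gives $\mathrm{err}\le\eta$ in all $J$ rounds for $f$, with probability at least $1-\delta/2$. Fix such samples. In each round, choose the maximizers to total accuracy $\eta$.

Write $a_j,b_j$ for the critics attached to the value of $Z_{j-1}$. The bits depend only on $f(x)$ and independent randomness. Invariance therefore gives
$$\mathbb E[a_j(y)\mid f(x),t,Z_{j-1}]=f(x)[a_j]=\mathbb E[\xi_j\mid f(x),t,Z_{j-1}].$$
So $a_j(y)$, $f(x)[a_j]$ and $\xi_j$ have the same covariance with $b_j(t)$ given $Z_{j-1}$. By Lemma 3,
$$\operatorname{Gap}(Z_{j-1})\le9\eta+g_j,\qquad g_j:=\mathbb E|\operatorname{Cov}(\xi_j,b_j(t)\mid Z_{j-1})|.\tag{5}$$

The variables $\zeta_j=\xi_j-\mathbb E[\xi_j\mid Z_{j-1}]$ are martingale differences for the filtration generated by the $Z_j$. We bound $\sum_jg_j$ in two ways.

*Using the domain critics.* Let $\theta_j$ be the sign of the covariance in (5). It is predictable, so Lemma 2 gives
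$$\sum_jg_j=\mathbb E\sum_j\theta_j\zeta_jb_j(t)\le\mathbb E\sup_v\sum_j\theta_j\zeta_jb_j(v)\le J\operatorname{Seq}_J(\mathcal B).$$

*Using the label critics.* By Cauchy–Schwarz,
$$g_j^2\le\mathbb E\operatorname{Var}(f(x)[a_j]\mid Z_{j-1})=\mathbb E\big[\zeta_j\,f(x)[a_j]\big].$$
Since $f(x)$ is a probability measure, Lemma 2 gives
$$\sum_jg_j^2\le\mathbb E\,f(x)\Big[\sum_j\zeta_ja_j\Big]\le\mathbb E\sup_v\sum_j\zeta_ja_j(v)\le J\operatorname{Seq}_J(\mathcal A).$$

By the choice of $J$, some $g_j$ is at most $\varepsilon/4$. Thus some candidate has gap at most $\varepsilon/2$ and risk $R(f)$.

*Validation.* There are at most $N(J+1)$ candidates. By Lemma 3, Hoeffding's inequality and a union bound, $C(\varepsilon,\delta,L)+O(\varepsilon^{-2}\log N)$ fresh examples estimate all gaps within $\varepsilon/4$ and all risks within $\varepsilon/2$, with probability at least $1-\delta/2$. The good candidate then survives step 3. The output has gap at most $\varepsilon$ and risk at most $R(f)+\varepsilon$.

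**Necessity of batch learnability.** Suppose $\mathcal B$ has $\gamma$-shattered sets of every size. Use the basic bit with $x=w$, $y=y_0$ and $t=(u,s,r)$. Here we take $\Phi_j=\phi_j(w)$; equation (1) still gives $y\perp t\mid\Phi_j$. Identify the domains with a shattered set of size $6M$. Identify the labels with two points at which some $a\in\mathcal A$ differs by $\kappa>0$.

Let $\nu(v)=\operatorname{Cov}(y_0,\mathbf 1\{t=v\}\mid z)$. Its entries are those of (2) divided by $M$. By (3), the values of $\|\nu\|_1$ in the two worlds sum to at least $1/36$.

Choose $b_+$ and $b_-$ realizing the sign pattern of $\nu$ and its opposite. Then
$$\sum_v\nu(v)\big(b_+(v)-b_-(v)\big)\ge2\gamma\|\nu\|_1.$$
Hence $\Gamma\ge\gamma\kappa/72$ for every $M$, and Lemma 4 gives $n_0(\varepsilon)=\infty$ for small $\varepsilon$.

If $\mathcal A$ is not batch learnable, exchange $y$ and $t$. This is allowed because conditional independence is symmetric and the laws of $(x,y)$ and $(x,t)$ are the same in all worlds.

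**Necessity of online learnability.** Suppose neither class is online learnable. Use the basic bit with
$$U=\{1,\dots,M\},\qquad x=(u,w),\qquad y=(y_0,u),\qquad t=(r,s,u).$$
Order labels and domains lexicographically. Let $\Gamma^\circ$ be $\Gamma$ computed with the thresholds of these orders. Each of the events $\{y_0=1\}$, $\{u\le k\}$ and "$(s,r)$ takes a given value" is a union of at most six intervals in the relevant order. There are two cases.

- If the law of $u$ given $z$ has an atom of mass at least $0.999$, then (4) bounds $\Gamma^\circ$ below by an absolute constant.
- Otherwise some $k$ has $P(u\le k\mid z)\in[0.0005,0.9995]$. The indicator $\mathbf 1\{u\le k\}$ is a function of $y$ and also of $t$. Its variance is thus a covariance between the two sides, and again bounds $\Gamma^\circ$ below.

So $\Gamma^\circ\ge c$ for an absolute $c>0$.

By Lemma 1, both classes have ladders, with constants $\gamma$ and $\gamma'$. Identify the labels and domains with the points of ladders of lengths $2M$ and $6M$ and tolerance $\eta$. Then $\Gamma\ge\gamma\gamma'\Gamma^\circ-2\eta$. For small $\eta$, this is at least $c\gamma\gamma'/2$, independently of $M$. Lemma 4 completes the proof. ∎

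## G Proof of Theorem 2

**Part (a).** Use the basic bit with $U=\{0,h,\dots,1-h\}^p$, where $1/h$ is an integer, and $x=(u,w)$. Given $u$, draw $y',t'\in\{0,\dots,p\}$ independently of each other and of everything else, each equal to $i\ge1$ with probability $u_i/p$.

A fair coin sets $y$ equal to $y'$ or $y_0$. An independent fair coin sets $t$ equal to $t'$ or $(s,r)$. We treat the alternatives as disjoint, which gives $p+3$ labels and $p+7$ domains. Conditional independence given $\Phi_j$ is preserved.

Since $q\ge p+6$, we can place the labels and domains at points where the critics and the constants span all functions. The points do not depend on $h$. So each $|\operatorname{Cov}(\mathbf 1\{y=v\},\mathbf 1\{t=v'\}\mid z)|$ is at most $C\Gamma$.

If the law of $u$ given $z$ has an atom of mass at least $0.999$, then (4) gives $\Gamma\ge c$, because the coins only multiply covariances by $1/4$. Otherwise two independent draws from that law differ with probability at least $0.001$. In that case
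$$\sum_{i=1}^p\operatorname{Cov}(\mathbf 1\{y=i\},\mathbf 1\{t=i\}\mid z)=\frac1{4p^2}\sum_{i=1}^p\operatorname{Var}(u_i\mid z)\ge\frac{h^2}{8000p^2}.$$
In both cases $\Gamma\ge c'h^2$. Choose $h$ of order $\sqrt\varepsilon$ with $c'h^2>2\varepsilon$. Lemma 4 gives $n_0(\varepsilon)>h^{-p/2}/4=\Omega(\varepsilon^{-p/4})$.

**Part (b).** Choose a vector $\psi$ of $q$ members of the $q$-dimensional class that form a basis modulo constants. The class is bounded, so there is a $\Lambda$ such that each member equals a constant plus $\langle\beta,\psi\rangle$ with $\|\beta\|\le\Lambda$.

It suffices to build, for an invariant $f$, a list of $O(\varepsilon^{-2})$ candidates with $M=O(L\varepsilon^{-q})$ values, one of which has gap at most $\varepsilon/2$. By Lemma 3, validation then costs $O(\varepsilon^{-2}(M+\log(N/\delta)))$ examples.

*Case $\dim\mathcal A=q$.* Let $Z$ consist of $Z_0$ and the cell containing $f(x)[\psi]$ in a grid with cells of diameter $\varepsilon/(2\Lambda)$. Invariance gives $\operatorname{Cov}(a(y),b(t)\mid Z)=\operatorname{Cov}(f(x)[a],b(t)\mid Z)$. This is at most $\varepsilon/2$ in absolute value, since $f(x)[a]$ varies by at most $\varepsilon/2$ on a cell.

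*Case $\dim\mathcal B=q$.* Add a merging step to the algorithm. After forming $Z'=(Z_{j-1},\xi_j)$, estimate $\bar\psi=\mathbb E[\psi(t)\mid Z']$ by cell averages $\widehat\psi$ on a fresh sample, using 0 for empty cells. Let $Z_j$ consist of $Z_0$ and the cell containing $\widehat\psi$ in a grid with cells of diameter $h=\varepsilon/(8\Lambda)$.

Suppose all estimates satisfy $\mathrm{err}\le\eta:=\min\{\varepsilon/36,\ \varepsilon^2/(64q\Lambda^2)\}$. Inequality (5) still holds. We track the potential
$$H(Z)=\mathbb E\|\mathbb E[\psi(t)\mid Z]\|^2\in[0,q].$$
If $\operatorname{Gap}(Z_{j-1})>\varepsilon/2$, then (5) and Cauchy–Schwarz give
$$\frac\varepsilon4\le g_j\le\Lambda\,\mathbb E\|\operatorname{Cov}(\xi_j,\bar\psi\mid Z_{j-1})\|\le\frac\Lambda2\sqrt{H(Z')-H(Z_{j-1})}.$$
So splitting gains at least $\varepsilon^2/(4\Lambda^2)$.

Each coordinate satisfies $\mathbb E|\bar\psi_i-\widehat\psi_i|\le2\,\mathrm{err}$. Comparing $\bar\psi$ with the centre of the assigned cell gives
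$$H(Z')-H(Z_j)=\mathbb E\|\bar\psi-\mathbb E[\bar\psi\mid Z_j]\|^2\le2h^2+4q\eta\le\frac{\varepsilon^2}{8\Lambda^2}.$$
The net gain is at least $\varepsilon^2/(8\Lambda^2)$. Hence a gap of at most $\varepsilon/2$ occurs within $J=O(\varepsilon^{-2})$ rounds. By Lemma 3, each round needs $O(\varepsilon^{-4}(M+\log(J/\delta)))$ examples, which can be shared by all models. Summing gives the bound. ∎

## H Proof of Theorem 3

Constants in this appendix may depend on $K$.

**Upper bound.** For laws with densities on $[0,1]$, let $\|P-Q\|_{(k)}$ be the maximum of $\sum_I|P(I)-Q(I)|$ over partitions into $k$ intervals. Diakonikolas et al. (2015, Theorem 1) distinguish $P=Q$ from $\|P-Q\|_{(k)}\ge\varepsilon$, with probability at least $2/3$, using
$$O(\max\{k^{4/5}\varepsilon^{-6/5},\ k^{1/2}\varepsilon^{-2}\})$$
samples from each law.

For each $f$, let $Z$ consist of $Z_0$ and the cell containing $f(x)$ in a partition of the simplex into cells of total variation diameter at most $\varepsilon/2$. It has $M=O(L\varepsilon^{-(K-1)})$ values. Let $P_f$ be the law of $(Z,y,t)$. Let $Q_f$ be the law of $(Z,\tilde y,t)$, where $\tilde y\sim f(x)$. We can sample both independently. Place them on $[0,1]$ using one block for each value of $(Z,y)$, ordered by $t$ within blocks.

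If $f$ is invariant, then $P_f=Q_f$. In general, let $\nu_z$ be the restriction of $P_f-Q_f$ to $\{Z=z\}$. The two laws agree on $(Z,t)$, so
$$C_z(a,b)=P(Z=z)\operatorname{Cov}(f(x)[a],b(t)\mid z)+\nu_z[ab]-\nu_z[a]\,\mathbb E[b(t)\mid z].$$
Cutting each block once gives
$$\operatorname{Gap}(Z)\le\varepsilon/2+2\|P_f-Q_f\|_{(2KM)}.$$
Run the test at accuracy $\varepsilon/4$ for every $f$, taking the majority of $O(\log(N/\delta))$ repetitions. Return an accepted candidate of least empirical risk. Substituting $k=2KM$ gives the bound.

**Lower bound.** Let $p=K-1$, let $1/h$ be a power of two, and take $U=\{0,h,\dots,1-h\}^p$, $\rho=h$ and $x=(u,w)$. With $\kappa=1/(4K^2)$, draw $y=y_0$ with probabilities
$$P(y=i\mid u,s,e,r)=\frac1K+\kappa\big(u_i+V\mathbf 1\{i=1\}\big),\qquad i\le p.$$
Class $K$ takes the remainder. All probabilities are at least $1/(2K)$, so $|\tau_j|\le\rho$.

Order $U$ so that every dyadic cube is contiguous, and order $(r,s,u)$ lexicographically. Draw $t$ uniformly from the corresponding one of $6M$ equal subintervals of $[0,1]$, where now $M=|U|$. Then $t$ is uniform on $[0,1]$.

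Fix $z$, with density $\lambda_u(w)=\lambda(u,w)$. Put $\mu_1=\mathbb E[u_1+s+e\mid z]$ and $\mu_i=\mathbb E[u_i\mid z]$ for $2\le i\le p$. For a dyadic cube $I$, possibly a single point, put
$$\pi(I)=P(u\in I\mid z),\qquad\lambda_I=\frac1M\sum_{u\in I}\lambda_u.$$
Then $\pi(I)\le\max\lambda_I\le6\pi(I)$.

The event that $r,s$ take given values and $u\in I$ is an interval of domains. Its conditional covariance with $\mathbf 1\{y=1\}$ is
$$\frac\kappa{12M}\sum_{u\in I}\Big[D_s(\lambda_u,\mu_1-u_1)+h\sigma_u\mathbf 1\{s\equiv j\}\,r\,\Delta_s(\lambda_u)\Big],\tag{6}$$
and this has absolute value at most $2\Gamma$. For $2\le i\le p$, the covariance of $\mathbf 1\{y=i\}$ with $\mathbf 1\{u\in I\}$ likewise gives
$$\big|\mathbb E[(u_i-\mu_i)\mathbf 1\{u\in I\}\mid z]\big|\le C\Gamma.\tag{7}$$

Define
$$d(v)=\max\{\operatorname{dist}(\mu_1-v_1,\mathbb Z),\ |\mu_2-v_2|,\dots,|\mu_p-v_p|\}.$$
Fix $v\in I$. Average (6) over $r$, and replace $u$ by $v$ in the factors $\mu_i-u_i$ of (6) and (7). The error is $O(\operatorname{diam}(I)\pi(I))$. Since $|\mu_1-v_1|\le3$, Lemma 5(ii) applies to $\lambda_I$, and we obtain
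$$d(v)\,\pi(I)\le C_1\big(\Gamma+\operatorname{diam}(I)\,\pi(I)\big).$$
Thus $\pi(I)\le2C_1\Gamma/d(v)$ whenever $d(v)>0$ and $\operatorname{diam}(I)\le d(v)/(2C_1)$.

For $l\ge0$, the shell $\{2^lh\le d<2^{l+1}h\}$ lies in $O(1)$ boxes of side $O(2^lh)$. It is therefore covered by $O(1)$ dyadic cubes that meet it and have diameter at most $2^lh/(2C_1)$. Summing over $l$ gives
$$P(d(u)\ge h\mid z)\le C\Gamma/h.$$

Only $O(1)$ grid points have $d(u)<h$. For each of them, take $I=\{u\}$ and form the sum and the difference of (6) over $r$, in the world with $j\equiv s$. This gives
$$|D_s(\lambda_I,\mu_1-u_1)|\le C\Gamma,\qquad|\Delta_s(\lambda_I)|\le C\Gamma/h\qquad\text{for all }s.$$
By Lemma 5(i), $\pi(\{u\})\le C\Gamma/h$.

The total conditional mass is 1, so $\Gamma\ge ch$. Choose $h$ of order $\varepsilon$ with $ch>2\varepsilon$. Lemma 4 gives
$$n_0(\varepsilon)>\tfrac14h^{-p/2-2}=\Omega(\varepsilon^{-(K+3)/2}).\qquad∎$$
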